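# Adaptive Search with Symmetric Disjunctive Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *symmetric disjunctive test* reports whether a pool contains none, all, or only some of the $s$ defectives hidden among $t$ units. For fixed $s$ and $t\to\infty$, adaptive search with ordinary group tests takes $(s+o(1))\log_2t$ tests. Non-adaptive symmetric tests can lower the coefficient $s$ by at most an amount exponentially small in $s$. We prove that adaptive symmetric tests lower it by an amount bounded away from zero. As $s\to\infty$, this amount lies between $1-\ln2-o(1)$ and $1/2+o(1)$. The strategy is deterministic and error-free, and its bound holds in the worst case. The converse holds even for the average number of tests.

## 1. Statement of Problem and Results

### 1.1. Notations and Definitions

Write $[t]=\{1,\dots,t\}$. The symbol $\log$ denotes the binary logarithm, and $h(\cdot)$ is the binary entropy function. The *symmetric disjunctive sum* (SDS) of several bits is their common value if they all agree, and is the symbol $*$ (a *star*) otherwise.

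An unknown set $\mathcal S\subset[t]$ of known size $s\ge2$ consists of the *defective* units. A *symmetric test* is given by a pool $A\subset[t]$. Its outcome is the SDS of the $s$ bits which indicate whether the defectives belong to $A$:
$$
Z=\begin{cases}0,&\text{if }\mathcal S\cap A=\varnothing,\\ 1,&\text{if }\mathcal S\subset A,\\ *,&\text{otherwise.}\end{cases}
$$
An *ordinary test* reports only whether $Z=0$.

**Definition 1.** Let $N^*(t,s)$ be the least worst-case number of symmetric tests that identify $\mathcal S$, when each pool may depend on the earlier outcomes. The *saving* due to the third outcome is
$$
\theta(s)=s-\limsup_{t\to\infty}\frac{N^*(t,s)}{\log t}.
$$

**Remark 1.** The outcome is the SDS of the defective columns of the test matrix, as in the codes of [1]. The operation goes back to [2], where outcome $1$ means that all *tested* units are defective. That is a different model, and it is not considered here.

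### 1.2. Symmetric Tests and the Channel with Feedback

The SDS is the output of the two-frequency multiple-access channel of Chang and Wolf [3], on which the reference communication system of [1] is based. Adaptive search corresponds to using this channel with complete feedback.

**Definition 2.** Let station $j\in[s]$ hold a word $w_j\in A_j$. In each slot of a *protocol*, every station sends a bit determined by its word and the earlier outputs, and all stations see the SDS of these bits. An *exchange protocol* for $\mathcal H\subset A_1\times\dots\times A_s$ is a protocol of fixed length after which every station knows $(w_1,\dots,w_s)$, provided that this tuple lies in $\mathcal H$.

A station can *announce* a bit by sending it while the others send $0$. A protocol can be *padded* with slots in which everyone sends $0$.

If the $A_j$ are disjoint sets of units, each containing one defective, then a slot is a symmetric test. Its pool consists of the words whose holder would send $1$.

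### 1.3. Relations Between Ordinary and Symmetric Tests

D'yachkov, Vorobyev, Polyanskii and Shchukin [1] compared the rates $R_L^*(s)$ and $R_L(s)$ of symmetric and ordinary disjunctive list-decoding codes. They proved that
$$
R_L(s)\le R^*_L(s)\le R_L(s-1), \tag{1}
$$
so for these codes the third outcome is worth at most one defective. Their random coding bounds for the two rates have the same asymptotics as $s\to\infty$.

Adaptivity alone gives no saving, since ordinary search needs at least $\log\binom ts$ tests. The third outcome alone gives almost none.

**Proposition 1.** *Fix $s$. Suppose that $N$ non-adaptive symmetric tests, followed by $o(\log t)$ further tests, identify $\mathcal S$. Then $N\ge\big(s-s\,h(2^{-s})-o(1)\big)\log t$.*

**Proof.** Choose $\mathcal S$ uniformly. For any fixed pool, one of the outcomes $0,1$ has probability at most $2^{-s}$. So the outcome has entropy at most $1+h(2^{-s})$, while $\mathcal S$ has entropy $(s-o(1))\log t$. $\square$

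Proposition 1 covers the two-stage procedures of [1].

For $s=2$ a symmetric test counts the defectives in the pool, and adaptive search is a problem of Aigner [4]. Building on Dueck [5] and on Belokopytov and Luzgin [6], Florin, Ho and Jiang [7] determined its rate $0.78974\ldots$. Thus $\theta(2)\approx0.734$. Two stations with larger alphabets were studied in [8].

With two stations, each one reads the other's input from the output. For $s\ge3$ a star does not reveal the other inputs, and we know of no earlier result giving a saving that does not vanish as $s$ grows.

### 1.4. Bounds on the Saving

For $1\le m\le s-1$ and $d=s-m$, put
$$
\alpha_m=2^{-m/d}\big(2^{1/d}-1\big),\qquad
\gamma_m=\max\Big\{\big(x^my^{2d}\big)^{1/(s+d)}:\ x,y\ge0,\ (1+x)^m(1+y)^d=2\Big\}.
$$
In particular, $\alpha_1=1-2^{-1/(s-1)}$. Define
$$
\beta=\min\Big\{\alpha_1,\ \min_{2\le m\le s-1}\max\{\alpha_m,\gamma_m\}\Big\},\qquad
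\rho=\log(1+\beta),\qquad Q=\frac{\beta}{1+\beta}. \tag{2}
$$

**Theorem 1.** (Lower bound $\underline\theta(s)$.)

**1.** *For every $s\ge3$,*
$$
\theta(s)\ge\underline\theta(s):=s-\max\Big\{\frac1\rho,\ 1+\frac{sQ}{\rho}\Big\}. \tag{3}
$$

**2.** *For every $s\ge3$, the number $\underline\theta(s)$ is positive.*

**3.** *For all sufficiently large $s$,*
$$
\underline\theta(s)=s-\frac1{\log\big(2-2^{-1/(s-1)}\big)}=1-\ln2+O(1/s). \tag{4}
$$

**Theorem 2.** (Upper bound.) *There is a sequence $\varepsilon_s\to0$ such that, for all $s\ge2$ and $t\ge2s$,*
$$
N^*(t,s)\ge\max\Big\{s-1,\ s-\frac12-\varepsilon_s\Big\}\,\log\lfloor t/s\rfloor .
$$
*The same bound holds for the expected number of tests of any error-free strategy when $\mathcal S$ is uniformly distributed.*

**Corollary 1.** *We have $\inf_{s\ge3}\theta(s)>0$ and*
$$
0.3068\ldots=1-\ln2\le\liminf_{s\to\infty}\theta(s)\le\limsup_{s\to\infty}\theta(s)\le\frac12 .
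$$

So an optimal adaptive strategy extracts $1+\Theta(1/s)$ bits per test, against at most $1+O(s2^{-s})$ without adaptivity. For large $s$, the whole defective allowed by the adaptive analogue of (1) cannot be saved. We do not determine the limit of $\theta(s)$, or prove that it exists. We make no claim about the computational cost of the strategy.

Table 1 gives numerical bounds, obtained by estimating $\gamma_m$ at the point
$$
x=2^{1/(s+d)}-1,\qquad y=2^{2/(s+d)}-1. \tag{5}
$$

**Table 1.** Lower bounds for small $s$.

| $s$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\beta\ge$ | 0.2799 | 0.2019 | 0.1573 | 0.1287 |
| $\theta(s)\ge$ | 0.157 | 0.230 | 0.255 | 0.274 |

The proofs use several known ideas. Stations that learn each other's messages and then cooperate appear in Gaarder and Wolf [9] and in Cover and Leung [10]. Backward decoding is taken from [11], and exchange by hashing from the omniscience problem of Csiszár and Narayan [12]. Re-encoding the remaining uncertainty follows Ahlswede [13], and our potential function is of the Erdős–Selfridge type [14]. For $s=2$ the logarithm in (4) becomes $\log(3/2)$, Tolhuizen's rate for the multiplying channel [15]. Theorem 2 is a dependence balance argument in the sense of [16, 17]. The main new ingredient is Lemma 2, which makes exchange by hashing work for *every* input.

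## 2. Proof of Theorem 1

We use four lemmas, whose proofs are given in the Appendix.

Call a pair $(\tau,\sigma)$ *admissible* if, for every $\varepsilon>0$ and all large $b$, there is an exchange protocol for $(\{0,1\}^b)^s$ that has at most $(\tau+\varepsilon)b$ slots and always produces at most $(\sigma+\varepsilon)b$ stars. The admissible pairs form a closed set. It contains $(s,s)$, since the stations can announce their words in turn.

An exchange protocol informs only the stations. The first lemma shows that the searcher can be informed at no extra cost, if enough outputs are not stars.

**Lemma 1.** *If $(\tau,\sigma)$ is admissible, then $\theta(s)\ge s-\max\{\tau,\ \sigma+1,\ s-1\}$.*

Let $\mathcal H\subset A_1\times\dots\times A_s$. For a nonempty set $I\subset[s]$ we always write $m=|I|$ and $d=s-m$. For $w_I\in\prod_{j\in I}A_j$, let $\deg(w_I)$ be the number of members of $\mathcal H$ that extend $w_I$.

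**Lemma 2.** *Let $(\tau,\sigma)$ be admissible, with $\tau\ge s-1$ and $\sigma\ge(s-1)/2$. Let $\varepsilon>0$ and let $n$ be large enough. Suppose that $|A_j|\le2^n$ for all $j$, that $0\le\ell\le n$, and that every $I$ with $1\le m\le s-1$ satisfies one of the conditions*

*(a) $\deg(w_I)\le2^{d\ell}$ for all $w_I$;*

*(b) $m\ge2$ and $\sum_{w_I}\deg(w_I)^2\le2^{(s+d)\ell}$.*

*Then $\mathcal H$ has an exchange protocol with at most $\tau\ell+\varepsilon n$ slots and at most $\sigma\ell+\varepsilon n$ stars.*

**Lemma 3.** *Let $U\subset[n]$, and let $\mathcal H_U$ consist of the $s$-tuples of $k$-subsets of $[n]$ with union $U$. In $\mathcal H_U$, every $I$ with $1\le m\le s-1$ satisfies*
$$
\max_{w_I}\deg(w_I)\le\alpha_m^{-dk},\qquad \sum_{w_I}\deg(w_I)^2\le\gamma_m^{-(s+d)k}.
$$

**Lemma 4.** *We have $\beta>2^{1/s}-1$ for all $s\ge3$, and $\beta=\alpha_1$ for all large $s$.*

**Proof of Statement 1.** Since $\beta\le\alpha_1\le2^{1/(s-1)}-1$, we have $1/\rho\ge s-1$. The function $(1+\beta)\log(1+\beta)$ is convex and vanishes at $0$. Hence $Q/\rho$, as a function of $\beta\in(0,1]$, decreases from $\ln2$ to $1/2$. Thus
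$$
\frac1\rho\ge s-1,\qquad \frac12\le\frac Q\rho\le\ln2. \tag{6}
$$

Put $\eta=Q\log(1/\beta)$, so that $h(Q)=\eta+\rho$. Let $(\tau,\sigma)$ satisfy the assumptions of Lemma 2. We construct a new exchange protocol for $b$-bit words.

Take the least $n$ for which $k=\lfloor Qn\rfloor$ satisfies $\binom nk\ge2^b$. Then $n=(1+o(1))b/h(Q)$. Each station encodes its word as a $k$-subset of $[n]$ and sends the indicator of this subset in $n$ slots. At most $sk$ stars occur, and everyone learns the union $U$ of the subsets.

By Lemma 3 and (2), the set $\mathcal H_U$ satisfies the conditions of Lemma 2 with $\ell=k\log(1/\beta)\le\eta n\le n$. The stations finish with the protocol given by that lemma. Hence the pair
$$
\Big(\frac{1+\tau\eta}{\eta+\rho},\ \frac{sQ+\sigma\eta}{\eta+\rho}\Big)
=\frac{\eta}{\eta+\rho}\,(\tau,\sigma)+\frac{\rho}{\eta+\rho}\Big(\frac1\rho,\ \frac{sQ}\rho\Big)
$$
is admissible. By (6) it again satisfies the assumptions of Lemma 2.

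Starting from $(s,s)$ and iterating, we obtain admissible pairs that converge to $(1/\rho,\ sQ/\rho)$. This pair is therefore admissible, and Lemma 1 together with (6) gives (3). $\square$

**Proof of Statement 2.** Lemma 4 gives $1/\rho<s$. For $s\ge4$, (6) gives $1+sQ/\rho\le1+s\ln2<s$. For $s=3$, Lemma 4 and the monotonicity of $Q/\rho$ give $Q/\rho<3(1-2^{-1/3})<2/3$, so again $1+sQ/\rho<s$. $\square$

**Proof of Statement 3.** For $s\ge7$ we have $1+s\ln2\le s-1$. By (6), the maximum in (3) then equals $1/\rho$. For large $s$, Lemma 4 gives $1+\beta=2-e^{-v}$ with $v=(\ln2)/(s-1)$. Since $\ln(2-e^{-v})=v-v^2+O(v^3)$, we get $1/\rho=s-1+\ln2+O(1/s)$. $\square$

## 3. Proof of Theorem 2

Take $s$ disjoint sets of $M=\lfloor t/s\rfloor$ units. Choose the defectives $W_1,\dots,W_s$ independently and uniformly, one in each set. It suffices to bound the expected number of tests $\overline N$ for this distribution, because averaging over the choice of the sets makes $\mathcal S$ uniform.

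Let $P(v)$ be the probability of reaching an internal node $v$ of the decision tree, so that $\sum_vP(v)=\overline N$. Write $\langle\cdot\rangle$ for the average over nodes with weights $P(v)/\overline N$, and put $r=(\log M)/\overline N$. At a node, all probabilities and entropies are conditional on reaching it.

Let $Z$ be the outcome at the node, and let $E$ be the indicator of $Z=*$. Let $X_j$ indicate that $W_j$ is in the pool, and put $X=X_J$, where $J\in[s]$ is uniform and independent of everything else.

The leaves that can be reached correspond bijectively to the tuples $(W_1,\dots,W_s)$. The chain rule therefore gives $\langle H(Z)\rangle=sr$ and $\langle H(Z\mid W_j)\rangle=(s-1)r$. An outcome other than a star equals $X_j$, so $H(Z\mid W_j)\le H(E\mid X_j)$. Averaging over $j$, we obtain
$$
\langle H(Z)\rangle=sr,\qquad (s-1)r\le\langle H(E\mid X)\rangle\le\langle H(E)\rangle\le1. \tag{7}
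$$
In particular, $1/r\ge s-1$.

For the second bound we may assume that $r\ge1/s$. Then (7) gives
$$
\langle1-H(E)\rangle\le\frac1s,\qquad \langle H(Z\mid E)\rangle\le r\le\frac1{s-1}.
$$
Put $\omega=\sqrt{\log s}$. Call a node *regular* if $1-H(E)\le\omega/s$ and $H(Z\mid E)\le\omega/(s-1)$. By Markov's inequality, the regular nodes have total weight at least $1-2/\omega$. All estimates below are for $s\to\infty$ and are uniform in $t$, the strategy and the node.

At a regular node, $q=\Pr\{E=1\}=1/2+o(1)$. Put $\pi=\Pr\{X=1\mid E=0\}$. Replacing $X$ by $1-X$ if necessary, assume that $\pi\le1/2$. Since $(1-q)h(\pi)=H(Z\mid E)=O(\omega/s)$ and $\omega=o(\log s)$, we have $\pi=o(1/s)$.

A star means that both values occur among $X_1,\dots,X_s$. Hence $\Pr\{X=1\}\ge q/s$, and $\Pr\{E=0\mid X=1\}\le\pi s/q=o(1)$. Consequently
$$
H(E\mid X)\le\Pr\{X=0\}+o(1)\Pr\{X=1\}\le1-\frac{1-o(1)}{2s}.
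$$
At all other nodes, $H(E\mid X)\le1$. By (7), $(s-1)r\le1-(1-o(1))/(2s)$, which gives $1/r\ge s-1/2-o(1)$. $\square$

## Appendix. Proofs of Lemmas 1–4

**Proof of Lemma 1.** Put $c=\max\{\tau,\sigma+1,s-1\}$. Fix $\varepsilon>0$ and a large $b$. After padding, there is an exchange protocol for $b$-bit words with $\lceil(c+\varepsilon)b\rceil$ slots, at least $b$ of which do not give a star. Label the units by distinct strings of $B=\lceil(\log t)/b\rceil$ blocks, each of $b$ bits. We process the blocks in order.

*Separating the defectives.* Suppose that we know the set of prefixes of the defectives formed by the blocks processed so far. These prefixes have at most $s2^b$ extensions by one block. Test the pool of all units whose extended prefix is among the extensions not yet found. If the outcome is not $0$, find one more defective extension by halving, and repeat.

If there are $s'$ distinct defective extensions, this takes $s'b+O_s(1)$ tests. So a block costs at most $(s-1)b+O_s(1)$ tests as long as $s'<s$. The first block with $s'=s$ costs $sb+O_s(1)$ tests. After it, the defectives lie in $s$ known disjoint sets, and we treat them as stations.

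*Masking.* On each remaining block the stations run the exchange protocol. Let $v\in\{0,1\}^b$ be the preceding block of station 1, which they all know. In each slot, every station adds the same *mask bit* to its input modulo 2. If $i$ non-star outputs have occurred so far in this block, the mask bit is $v_{i+1}$ for $i<b$, and $0$ otherwise.

Masking preserves stars and adds the mask bit to the other outputs. The stations can therefore recover the unmasked outputs and complete the exchange. After the final block, station 1 announces its last block, which takes $b$ tests.

*Decoding.* Suppose that the searcher knows block $i$ of station 1. An unmasked output is either a star, which the searcher has seen, or the unmasked input of station 1. So the searcher can simulate station 1 slot by slot and recover all unmasked outputs of this block. They determine block $i$ of every station.

Comparing unmasked and observed outputs in the first $b$ non-star slots gives block $i-1$ of station 1. Working backwards, the searcher identifies all the defectives.

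In total, at most $B\big((c+\varepsilon)b+O_s(1)\big)+O_s(b)$ tests are used. Let $t\to\infty$, then $b\to\infty$, and then $\varepsilon\to0$. $\square$

**Proof of Lemma 2.** Regard the sets $A_j$ as disjoint, and regard tuples as sets of words. Fix a large integer $p\ge2$. Then fix $b\ge p$ and an exchange protocol $\Pi$ for $b$-bit words with at most $(\tau+1/p)b$ slots and at most $(\sigma+1/p)b$ stars. The number $n$ is large in terms of $s,p,b$. Put
$$
K=\lfloor\ell/b\rfloor\le n/p,\qquad r_i=\ell-ib\quad(0\le i\le K).
$$

The protocol has at most $K$ steps. After $i$ steps, all stations know a set $V_i$ of *live* words that contains the true tuple. Initially every word is live. A tuple is live if all its words are.

*The potential.* Let $\mathcal H_i$ be the set of tuples $w\in\mathcal H$ such that
$$
\deg(w_I)\le2^{d\ell+(m-1)r_i+n/p}\quad\text{for all nonempty }I\subset[s]. \tag{8}
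$$
Form a list of *patterns*. A pattern is a set $F$ of at most $ps$ words with a weight $c_F\ge0$, and the same set may be listed several times. There are two kinds.

1. For each $I$ satisfying (b) and each $w_I$, list $F=w_I$ with $c_F=\deg(w_I)^2\,2^{-(s+d)\ell}$.
2. For each $0\le i\le K$, each word $a$, and each sequence of $p$ members of $\mathcal H_i$ containing $a$ (repetitions allowed), list their union $F$ with $c_F=2^{-ib|F|-p(s-1)r_i-3n}$.

By (b), the patterns of the first kind have total weight at most $2^s$.

For the second kind, fix $i$ and $a$, and choose the $p$ members one at a time. A new member meets the words already chosen, including $a$, in a nonempty subtuple $w_I$. There are at most $(p+1)^s$ possibilities for this subtuple. The new member adds $d$ words, which multiplies $2^{-ib|F|}$ by $2^{-ibd}$. By (8), the sum of these factors over all new members with a given $w_I$ is at most
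$$
2^{d\ell+(m-1)r_i+n/p-ibd}=2^{(s-1)r_i+n/p}.
$$
The total weight of the second kind is therefore at most
$$
(K+1)\cdot s2^n\cdot(p+1)^{sp}\,2^{n}\cdot2^{-3n}\le1 .
$$

Define $\Phi_i(V)=\sum_{F\subset V}c_F2^{ib|F|}$. The protocol will maintain the inequality
$$
\Phi_i(V_i)\le C_i:=2^{s+1+i}. \tag{9}
$$
We have just checked it for $i=0$. Note that $C_i\le2^{2n/p}$ for all $i\le K$.

*The potential bounds all degrees.* Assume (9), and let $w\in\mathcal H$ be live. If $I$ satisfies (a), or if $I=[s]$, then the inequality in (8) is clear. If $I$ satisfies (b), the pattern $w_I$ shows that $\deg(w_I)^22^{-(s+d)\ell+ibm}\le2^{2n/p}$, that is,
$$
\deg(w_I)\le2^{d\ell+mr_i/2+n/p}.
$$
Since $m\ge2$, the inequality in (8) holds again. Thus every live member of $\mathcal H$ lies in $\mathcal H_i$.

If a word lies in $D$ live members of $\mathcal H$, the patterns of the second kind now give $D^p2^{-p(s-1)r_i-3n}\le C_i\le2^n$. Hence every word lies in at most
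$$
D_i:=2^{(s-1)r_i+4n/p} \tag{10}
$$
live members of $\mathcal H$.

*One step.* Suppose that $i<K$ and (9) holds. Put $\delta=2^{-bs(p+1)}/(2ps)$. Call a word *heavy* if the patterns containing it contribute more than $\delta C_i$ to $\Phi_i(V_i)$. There are at most $ps/\delta$ heavy words.

Use one slot in which precisely the stations holding heavy words send $1$. If the output is not $0$, go to the early ending described below. Otherwise delete the heavy words, and call the remaining set $V'$.

Colour the words of $V'$ independently and uniformly with colours from $\{0,1\}^b$. For a vector of colours $u=(u_1,\dots,u_s)$, let $V^u$ consist of the words in $V'\cap A_j$ of colour $u_j$, for all $j$. Each word of $V'$ belongs to $V^u$ independently with probability $2^{-b}$, so
$$
\mathbb E\,\Phi_{i+1}(V^u)=\Phi_i(V')\le C_i .
$$
Put $a_F=c_F2^{ib|F|}$. Disjoint patterns contribute independent terms, and no word of $V'$ is heavy. Therefore
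$$
\operatorname{Var}\Phi_{i+1}(V^u)\le\sum_{\substack{F,F'\subset V'\\F\cap F'\ne\varnothing}}a_Fa_{F'}\,2^{b|F\cap F'|}
\le2^{bps}\,ps\,\delta\,C_i^2=2^{-bs-1}C_i^2 .
$$

By Chebyshev's inequality and a union bound over the $2^{bs}$ vectors $u$, some colouring satisfies $\Phi_{i+1}(V^u)\le2C_i$ for every $u$. The stations take the first such colouring in a fixed order. They exchange the colours of their words by means of $\Pi$, and set $V_{i+1}=V^u$. This preserves (9).

Since $b\ge p$, the first $i$ completed steps use at most $\tau ib+2n/p$ slots and produce at most $\sigma ib+2n/p$ stars.

*Early ending.* Suppose that a heavy word is detected after $i$ completed steps. Each station announces whether its word is heavy and, if so, its number in the list of heavy words. The number of slots needed is bounded independently of $n$. By (10), all stations now know a set $\mathcal G$ of at most $D_i$ tuples that contains the true one.

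In turn, each station $j$ announces the rank $R_j$ of its word, when $A_j$ is ordered by decreasing frequency in the current set $\mathcal G$, with ties broken in a fixed way. The set $\mathcal G$ is then restricted to tuples containing this word. This divides its size by at least $R_j$, so $\prod_jR_j\le D_i$.

Each rank is sent in binary, preceded by its length and by one flag bit. The flag says whether the digits have been complemented, which lets the station make at most half of them ones. This ending uses at most $(s-1)r_i+5n/p$ slots and produces at most $(s-1)r_i/2+5n/p$ stars.

*Normal ending.* After $K$ steps we have $r_K<b$, so $D_K\le2^{5n/p}$. Say that two distinct words of the same station *conflict* if they lie in live members of $\mathcal H$ that share a word. Each word conflicts with at most $sD_K^2$ others. So $O_s(n/p)$ bits suffice to label the words in such a way that conflicting words have different labels.

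Every station announces its label. Two different live members containing a given word differ in a conflicting pair of words. Hence every station can identify the true tuple.

Finally, recall that $ib+r_i=\ell$, $\tau\ge s-1$ and $\sigma\ge(s-1)/2$. With either ending, the protocol uses at most $\tau\ell+O_s(n/p)$ slots and produces at most $\sigma\ell+O_s(n/p)$ stars. Choose $p$ large enough, and pad the protocol to a fixed length. $\square$

**Proof of Lemma 3.** Fix $w_I$ with $\deg(w_I)>0$, and put $y=2^{1/d}-1$. Give each choice of the other $d$ sets the weight $y^z$, where $z$ is the sum of their sizes. The members of $\mathcal H_U$ extending $w_I$ have total weight $\deg(w_I)y^{dk}$.

Drop the requirement that these sets have size $k$. The total weight can only increase, and it becomes a product over coordinates. A coordinate outside $U$ contributes $1$. A coordinate of $U$ not covered by $w_I$ contributes $(1+y)^d-1=1$. Each of the at most $mk$ coordinates covered by $w_I$ contributes $(1+y)^d=2$. Thus $\deg(w_I)y^{dk}\le2^{mk}$, which is the first inequality.

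The sum $\sum_{w_I}\deg(w_I)^2$ counts choices of $w_I$ together with two extensions. Let $x,y$ attain the maximum defining $\gamma_m$. Use a factor $x$ for each element of each set in $w_I$, and a factor $y$ for each element of each of the other $2d$ sets. Every choice then has weight $(x^my^{2d})^k=\gamma_m^{(s+d)k}$.

Drop the size requirements again. A coordinate outside $U$ contributes $1$. A coordinate of $U$ contributes
$$
\big((1+x)^m-1\big)(1+y)^{2d}+\big((1+y)^d-1\big)^2=(1+y)^d\big((1+x)^m(1+y)^d-2\big)+1=1 .
$$
So the total weight is at most $1$, which is the second inequality. $\square$

**Proof of Lemma 4.** Put $\lambda=\ln2$ and $S=s-1$.

The point $x=y=2^{1/s}-1$ is feasible in the definition of $\gamma_m$ and has value $2^{1/s}-1$. At this point the gradients of $m\ln x+2d\ln y$ and $m\ln(1+x)+d\ln(1+y)$ are not proportional. Hence $\gamma_m>2^{1/s}-1$.

The standard bounds $\frac1v-\frac12\le\frac1{e^v-1}\le\frac1v-\frac12+\frac v{12}$, valid for $v>0$, give
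$$
\frac1{\alpha_1}\le\frac S\lambda+\frac12+\frac1{12}<\frac s\lambda-\frac12\le\frac1{2^{1/s}-1}.
$$
This proves the first assertion.

For the second, we show that $\max\{\alpha_m,\gamma_m\}\ge\alpha_1$ for all $m$ when $s$ is large.

Suppose first that $d\ge2S/3$. With $z=S/d\in[1,3/2]$ we have $\alpha_m=2^{1-z}(1-2^{-z/S})$. This function of $z$ is log-concave. It equals $\alpha_1$ at $z=1$, and its ratio to $\alpha_1$ at $z=3/2$ tends to $3/(2\sqrt2)>1$. So $\alpha_m\ge\alpha_1$ for large $s$.

Now suppose that $1\le d<2S/3$. Put $M=s+d$, and estimate $\gamma_m$ at the point (5). The inequality $e^v-1\ge ve^{v/2}$ gives
$$
M\ln\gamma_m\ge M\ln(\lambda/M)+2d\lambda+\lambda/2 .
$$
The expansion $\ln(1-e^{-v})=\ln v-v/2+O(v^2)$ gives
$$
M\ln\alpha_1\le M\ln(\lambda/S)-\lambda/2+O(1/s).
$$
Thus $M\ln(\gamma_m/\alpha_1)\ge g(d)-O(1/s)$ uniformly in $d$, where
$$
g(d)=(2d+1)\lambda-(S+d+1)\ln\Big(1+\frac{d+1}S\Big).
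$$
The function $g$ is concave. As $s\to\infty$,
$$
g(1)\to3\ln2-2>0,\qquad \frac{g(2S/3)}S\to\frac43\ln2-\frac53\ln\frac53>0 .
$$
For large $s$, therefore, $g$ is bounded below by a positive constant on $[1,2S/3]$, and $\gamma_m\ge\alpha_1$. $\square$
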